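# Compiling PC Backdoor Decomposable Monotone Circuits One Node at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A PC-BDMC is a decomposable monotone circuit whose leaves carry propagation complete (PC) CNF encodings. Kučera and Savický proved that a smooth PC-BDMC can be translated in polynomial time into a single PC encoding of the same function. We give a short, self-contained proof of this theorem. It rests on the following observation: if exactly one of some variables is true in every model of a PC formula, then we can add a variable recording whether the true one lies in a given subset, and keep the formula PC. The encoding is then built by one induction over the nodes of the circuit.

## 1 Introduction

Knowledge compilation studies representations of boolean functions that support efficient reasoning, and the translations between them (Darwiche and Marquis, 2002). For a representation intended for a SAT solver, it is desirable that unit propagation finds every implied literal. Formulas with this property were named propagation complete (PC) by Bordeaux and Marques-Silva (2012). A PC encoding must have the property also for its auxiliary variables, which is the main obstacle to constructing one.

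Abío et al. (2016) constructed PC encodings of decision diagrams, and Kučera and Savický (2022) extended the construction to smooth circuits in decomposable negation normal form (DNNF; Darwiche, 1999). Kučera and Savický (2021) allowed arbitrary PC encodings in the leaves. They called the resulting structures backdoor decomposable monotone circuits (PC-BDMCs) and proved that these too can be compiled into PC encodings in polynomial time.

Their proof is the only one we know. It first modifies the circuit so that it can be covered by separators, which are certain sets of nodes carrying exactly-one constraints. Propagation completeness of the circuit part is obtained by constructing a satisfying subtree compatible with a given partial assignment. Both steps are taken from their paper on DNNFs. The leaves are handled by a dual rail encoding. Further arguments extend propagation completeness to the main variables and establish the two directions of correctness.

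We prove the same theorem by building an encoding from the root downwards, so that *every intermediate formula is PC*. A step adds a variable for the next node (Lemma 4.2) and attaches a formula sharing only this variable with the rest (Lemma 4.1). The main variables are added at the end by Lemma 4.2 again. No cover by separators is constructed, no satisfying subtrees are used, and unit propagation is never followed through the circuit. The invariant that permits each step also gives correctness. All lemmas are proved here.

Several ingredients come from earlier work. Lemma 4.1 is due to Bordeaux and Marques-Silva (2012). The formula for a leaf and the clauses linking the leaves to the main variables are, up to renaming, those of Kučera and Savický (2021). Sets with exactly one true member are already central in the constructions cited above, and the sets arising in our induction are edge analogues of separators. Variables for edges also occur in the linear extended formulation of DNNFs by Capelli, Del Pia and Di Gregorio (2023). Our contribution is Lemma 4.2 and the induction based on it.

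## 2 Definitions and Notation

Clauses are sets of literals and formulas are sets of clauses. Each formula comes with a set of variables, which includes those occurring in its clauses. We write $\operatorname{lit}(\mathbf z)$ for the literals on variables $\mathbf z$. A *partial assignment* is a set of literals with no complementary pair. Derivability by unit propagation is denoted $\vdash_1$.

**Definition 2.1.** A formula $\varphi(\mathbf x,\mathbf y)$ is an *encoding* of the function $(\exists\mathbf y)\,\varphi(\mathbf x,\mathbf y)$, with *main* variables $\mathbf x$ and *auxiliary* variables $\mathbf y$. It is *propagation complete* (PC) if, for all partial assignments $\alpha$ and literals $l$ on $\mathbf x\cup\mathbf y$,

$$\varphi\wedge\alpha\models l\quad\Longrightarrow\quad \varphi\wedge\alpha\vdash_1 l\ \text{ or }\ \varphi\wedge\alpha\vdash_1\bot .$$

A literal $l$ is *allowed* by $\alpha$ if $\neg l\notin\alpha$. Thus a full assignment extends $\alpha$ exactly when all its literals are allowed. We call $\alpha$ *closed* for $\varphi$ if $\varphi$ has no empty clause and, whenever $l\in C\in\varphi$,

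$$\neg l\text{ is allowed}\quad\Longrightarrow\quad\text{some literal of }C\setminus\{l\}\text{ is allowed.}\tag{1}$$

In other words, if a clause is written as $g\to g_1\vee\dots\vee g_k$ and $g$ is allowed, then so is some $g_j$. Condition (1) is the contrapositive of the unit propagation rule. Hence $\alpha$ is closed exactly when unit propagation on $\varphi\wedge\alpha$ yields neither $\bot$ nor a literal outside $\alpha$. The restriction of a closed assignment to the variables of a subformula is closed for that subformula.

We always use propagation completeness in the following standard form.

**Lemma 2.2.** A formula $\varphi$ is PC if and only if $\varphi\wedge\alpha\wedge l$ is satisfiable for every closed $\alpha$ and every literal $l$ allowed by $\alpha$.

*Proof.* For such $\alpha$ and $l$, unit propagation derives neither $\bot$ nor $\neg l$. If $\varphi$ is PC, it follows that $\varphi\wedge\alpha\not\models\neg l$.

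Conversely, suppose that unit propagation on $\varphi$ and a partial assignment $\gamma$ derives neither $\bot$ nor $l$. The derived literals form a closed assignment that contains $\gamma$ and allows $\neg l$. The condition of the lemma then gives $\varphi\wedge\gamma\not\models l$. ∎

## 3 Backdoor Decomposable Monotone Circuits and the Main Result

Consider a directed acyclic graph $D$ with root $\rho$ and with edges directed from parents to children. Its inner nodes are labeled $\wedge$ or $\vee$ and may have any number of children. Each leaf $v$ carries an encoding $\varphi_v(\mathbf x_v,\mathbf y_v)$ whose auxiliary variables are private to that leaf.

For a leaf, put $\operatorname{var}(v)=\mathbf x_v$ and $f_v=(\exists\mathbf y_v)\,\varphi_v$. For an inner node, $\operatorname{var}(v)$ is the union of the sets of its children, and $f_v$ is the conjunction or disjunction of their functions. The graph *represents* the function $f_\rho$ of the variables $\mathbf x=\operatorname{var}(\rho)$.

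**Definition 3.1** (Kučera and Savický, 2021). The graph $D$ is a *PC-BDMC* if all $\varphi_v$ are PC and the children $u$ of each $\wedge$-node have pairwise disjoint sets $\operatorname{var}(u)$ (*decomposability*). It is *smooth* if $\operatorname{var}(u)=\operatorname{var}(v)$ whenever $u$ is a child of an $\vee$-node $v$.

The following is the main theorem of Kučera and Savický (2021). We prove it in Section 6.

**Theorem 3.2.** Given a smooth PC-BDMC representing $f(\mathbf x)$, a PC encoding of $f(\mathbf x)$ can be computed in polynomial time.

As in their paper, the smoothing of Darwiche (2001) gives a consequence for all PC-BDMCs.

**Corollary 3.3.** PC-BDMCs and PC encodings can be translated into each other in polynomial time.

*Proof.* A PC encoding is a PC-BDMC with one node. For the other direction, consider each edge from an $\vee$-node $v$ to a child $u$ with $\operatorname{var}(u)\ne\operatorname{var}(v)$. Redirect it to a new conjunction of $u$ and a new leaf that has no clauses and has main variables $\operatorname{var}(v)\setminus\operatorname{var}(u)$. The result is an equivalent smooth PC-BDMC, and Theorem 3.2 applies. ∎

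## 4 Two Operations Preserving Propagation Completeness

The first operation appears in Bordeaux and Marques-Silva (2012, proof of Proposition 5).

**Lemma 4.1.** If PC formulas $\psi$ and $\theta$ have exactly one variable in common, then $\psi\wedge\theta$ is PC.

*Proof.* Let $\alpha$ be closed and let $l$ be allowed. By symmetry, assume that $l$ is on a variable of $\psi$. Choose a model of $\psi$ agreeing with $\alpha$ and $l$. Its literal on the common variable is allowed, so $\theta$ has a model agreeing with $\alpha$ and this literal. The union of the two models satisfies $\psi\wedge\theta\wedge\alpha\wedge l$. ∎

The second operation introduces a variable by defining both it and its negation as disjunctions. For disjoint, possibly empty sets of variables $A,B$ and a further variable $v$, let

$$\operatorname{def}(v,A,B)=\Big(v\to\bigvee_{g\in A}g\Big)\wedge\Big(\neg v\to\bigvee_{g\in B}g\Big)\wedge\bigwedge_{g\in A}(g\to v)\wedge\bigwedge_{g\in B}(g\to\neg v).$$

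**Lemma 4.2.** Let $A,B$ be disjoint sets of variables of a PC formula $\psi$, and suppose that exactly one variable of $A\cup B$ is true in each model of $\psi$. If $v$ is a new variable, then $\psi'=\psi\wedge\operatorname{def}(v,A,B)$ is PC. Each model of $\psi$ extends uniquely to a model of $\psi'$, with $v=1$ if and only if the true variable lies in $A$.

*Proof.* The claim about models is immediate from the clauses. Let $\alpha$ be closed for $\psi'$ and let $l$ be allowed. If $l$ is $v$ or $\neg v$, one of the first two clauses of $\operatorname{def}(v,A,B)$ gives an allowed variable of $A$ or $B$, respectively. This variable implies $l$ in $\psi'$, so we may assume that $l$ is on a variable of $\psi$.

Choose a model of $\psi$ agreeing with $\alpha$ and $l$. The variable $g\in A\cup B$ true in this model is allowed. By the clause $g\to v$ or $g\to\neg v$, the literal on $v$ in the extended model is allowed too. Hence the extended model satisfies $\psi'\wedge\alpha\wedge l$. ∎

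The usual definition $v\leftrightarrow\bigvee A$ would not suffice. If $\psi$ says that exactly one of $a_1,a_2,b$ is true and we add only $v\leftrightarrow a_1\vee a_2$, then $\neg b$ implies $v$, but unit propagation does not derive it. Kučera and Savický (2022) discuss this difficulty for encodings of the exactly-one constraint itself, and resolve it by tying the auxiliary variable to both parts of the constraint. Lemma 4.2 shows that such a remedy works inside any PC formula that implies the constraint.

## 5 Dual Rail Encoding with a Switch

For a nonempty set $S$ of literals on distinct variables, let $\operatorname{eo}(S)$ consist of the clause $\bigvee S$ and the clauses $\neg g\vee\neg h$ for distinct $g,h\in S$. It says that exactly one member of $S$ is true. For a closed $\alpha$ and $g\in S$, condition (1) gives two facts.

- **(E1)** If $g$ is allowed, then so are the negations of all other members of $S$. Thus the model of $\operatorname{eo}(S)$ in which $g$ is true agrees with $\alpha$.
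- **(E2)** If $\neg g$ is allowed, then some other member of $S$ is allowed.

Together they show that $\operatorname{eo}(S)$ is PC.

For the leaves we need a version of a formula that can be switched off. Let $\varphi(\mathbf z)$ have at least one variable and no empty clause. Take new variables $v$ and $[l]$ for $l\in\operatorname{lit}(\mathbf z)$, where $[l]$ is to mean "$v$ and $l$ are both true". Put

$$\operatorname{DR}(\varphi,v)=\bigwedge_{z\in\mathbf z}\operatorname{eo}\big(\{\neg v,[z],[\neg z]\}\big)\ \wedge\bigwedge_{l\in C\in\varphi}\Big([\neg l]\to\bigvee_{g\in C\setminus\{l\}}[g]\Big).\tag{2}$$

The only model with $v=0$ is the all-zero assignment. The models with $v=1$ are exactly the *lifts* of the models $\mathbf b$ of $\varphi$, in which $[l]$ has the value $\mathbf b(l)$.

Formula (2) is the extended implicational dual rail encoding of Kučera and Savický (2021), with their meta-variable for $l$ written as $\neg[\neg l]$. It builds on Bessiere et al. (2009) and Bordeaux et al. (2012). The next lemma is also due to Kučera and Savický. Grouping the clauses into exactly-one triples shortens its proof.

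**Lemma 5.1.** If $\varphi$ is as above and is PC, then $\operatorname{DR}(\varphi,v)$ is PC.

*Proof.* Let $\alpha$ be closed and let $q$ be an allowed literal. If $q$ is the negation of a member of a triple $\{\neg v,[z],[\neg z]\}$, then (E2) gives another member that is allowed, and this member implies $q$. So we may assume that $q$ is a member of a triple. By (E1), it suffices to find a model satisfying $q$ whose true member in each triple is allowed. If $q=\neg v$, take the all-zero model.

Let $q=[h]$. Then $v$ is allowed by (E1), so by (E2) at least one of $[z],[\neg z]$ is allowed for every $z$. Therefore

$$\beta=\{\neg l\mid [l]\text{ is not allowed by }\alpha\}$$

is a partial assignment of $\mathbf z$, and it allows $l$ exactly when $\alpha$ allows $[l]$. Condition (1) for the implications in (2) now shows that $\beta$ is closed for $\varphi$. Since $\beta$ allows $h$, there is a model of $\varphi\wedge\beta\wedge h$. Its lift is the required model. ∎

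## 6 PC Encoding of a PC-BDMC

Fix a smooth PC-BDMC $D$ representing $f(\mathbf x)$. We first arrange that every set $\operatorname{var}(v)$ is nonempty and that no leaf contains the empty clause.

Nodes with $\operatorname{var}(v)=\emptyset$ are constants. They can be evaluated in polynomial time, because unit propagation decides satisfiability of a PC formula. If the root is such a node, the theorem is trivial. Otherwise delete these nodes, whose remaining parents are conjunctions by smoothness. Replace each node $v$ that lost a false child, and each leaf $v$ containing the empty clause, by a leaf with the PC formula $\bigwedge_{x\in\operatorname{var}(v)}(x\wedge\neg x)$. Then discard unreachable nodes. Each remaining node keeps its set $\operatorname{var}(v)$ and its function $f_v$.

### 6.1 Formulas for the Nodes

For each $x\in\mathbf x$ and $l\in\{x,\neg x\}$, add a *terminal* $l$ with $\operatorname{var}(l)=\{x\}$ and $f_l=l$. Add an edge from each leaf $v$ to each terminal $l\in\operatorname{lit}(\mathbf x_v)$, and add an initial edge $e_0$ entering $\rho$. The words *node* and *leaf* continue to refer to $D$ only.

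Let $\operatorname{in}(u)$ and $\operatorname{out}(u)$ be the sets of edges entering and leaving a node or terminal $u$. For $e\in\operatorname{in}(u)$, put $\operatorname{var}(e)=\operatorname{var}(u)$ and $f_e=f_u$.

Every node and every edge serves as a new boolean variable. Informally, a true edge $e$ is a commitment to satisfy $f_e$. With each node $v$ we associate a formula $\theta_v$:

| node $v$ | formula $\theta_v$ |
|---|---|
| conjunction | $\bigwedge_{e\in\operatorname{out}(v)}\operatorname{eo}(\{\neg v,e\})$, that is, $v\leftrightarrow e$ for each $e$ |
| disjunction | $\operatorname{eo}(\{\neg v\}\cup\operatorname{out}(v))$ |
| leaf | $\operatorname{DR}(\varphi_v,v)$ |

For a leaf, $[l]$ is the edge from $v$ to the terminal $l$ if $l\in\operatorname{lit}(\mathbf x_v)$, and a fresh variable if $l\in\operatorname{lit}(\mathbf y_v)$. The formulas $\theta_v$ therefore have pairwise disjoint sets of variables, and none contains $e_0$ or a variable of $\mathbf x$.

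For a set of edges $F$, let $F[\mathbf a]$ denote the edges of $F$ that are true in an assignment $\mathbf a$.

**Definition 6.1.** Let $F$ be a set of edges that are variables of a formula $\psi$. The pair $(\psi,F)$ *expands* a node $v$ if the following hold.

- **(X1)** For every model $\mathbf a$ of $\psi$, the sets $\operatorname{var}(e)$, $e\in F[\mathbf a]$, are pairwise disjoint and their union is $\operatorname{var}(v)$.
- **(X2)** $\displaystyle f_v\equiv\bigvee_{\mathbf a\models\psi}\ \bigwedge_{e\in F[\mathbf a]}f_e$.

**Lemma 6.2.** The formula $\theta_v$ is PC, its only model with $v=0$ is the all-zero assignment, and $(\theta_v\wedge v,\operatorname{out}(v))$ expands $v$.

*Proof.* The first two claims follow from Section 5, using Lemma 4.1 for a conjunction. Consider the models with $v=1$.

- For a conjunction, all outgoing edges are true, and (X1) is decomposability.
- For a disjunction, an arbitrary single outgoing edge is true, and (X1) is smoothness.
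- For a leaf, the true edges lead to the literals on $\mathbf x_v$ of an arbitrary model of $\varphi_v$. There is one such literal for each variable, which gives (X1).

In each case, (X2) is the definition of $f_v$. ∎

### 6.2 Encoding

List the nodes as $v_1,\dots,v_s$ with parents before children. Let $\psi_0$ be the unit clause $e_0$ and let $F_0=\{e_0\}$. For $i=1,\dots,s$, choose any variable $\xi_i\in\operatorname{var}(v_i)$ and put

$$\begin{aligned}
A_i&=\operatorname{in}(v_i),\\
B_i&=\{e\in F_{i-1}\setminus A_i\mid \xi_i\in\operatorname{var}(e)\},\\
\psi_i&=\psi_{i-1}\wedge\operatorname{def}(v_i,A_i,B_i)\wedge\theta_{v_i},\\
F_i&=(F_{i-1}\setminus A_i)\cup\operatorname{out}(v_i).
\end{aligned}$$

Thus $F_i$ consists of the edges introduced so far that do not enter any of $v_1,\dots,v_i$. By the choice of the order, $A_i\subseteq F_{i-1}$, and $F_s$ is the set of all edges entering terminals. The encoding is

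$$\Psi=\psi_s\wedge\bigwedge_{x\in\mathbf x}\operatorname{def}\big(x,\operatorname{in}(x),\operatorname{in}(\neg x)\big),$$

with main variables $\mathbf x$.

The construction takes polynomial time. For its size, suppose that $D$, after the preliminary simplification, has $t$ edges, and that its leaf formulas have $m$ variables and $r$ occurrences of literals, both summed over the leaves. Then $|A_i\cup B_i|\le t+2s+1$, and $\Psi$ has $O(t+m)$ variables and $O(st+m+r)$ clauses.

### 6.3 Correctness and Propagation Completeness

**Proposition 6.3.** For $i=0,\dots,s$, the formula $\psi_i$ is PC and $(\psi_i,F_i)$ expands $\rho$.

*Proof.* The case $i=0$ is clear. Assume the claim for $i-1$ and write $v=v_i$.

The edges $e\in F_{i-1}$ with $\xi_i\in\operatorname{var}(e)$ are precisely those of $A_i\cup B_i$. By (X1), exactly one of them is true in each model of $\psi_{i-1}$. Hence $\psi_{i-1}\wedge\operatorname{def}(v,A_i,B_i)$ is PC by Lemma 4.2. This formula shares only $v$ with the PC formula $\theta_v$, so $\psi_i$ is PC by Lemma 4.1.

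Now fix a model $\mathbf a$ of $\psi_{i-1}$ and consider its extensions to models of $\psi_i$. If no edge of $A_i$ is true in $\mathbf a$, then $v=0$. By Lemma 6.2 there is a single extension $\mathbf a'$, and $F_i[\mathbf a']=F_{i-1}[\mathbf a]$. Neither the partition in (X1) nor the term in (X2) changes.

Otherwise exactly one edge $e\in A_i$ is true, and $v=1$. The extensions are the assignments $\mathbf a\cup\mathbf b$ with $\mathbf b\models\theta_v\wedge v$, and

$$F_i[\mathbf a\cup\mathbf b]=\big(F_{i-1}[\mathbf a]\setminus\{e\}\big)\cup\operatorname{out}(v)[\mathbf b].$$

By Lemma 6.2, this replaces the block $\operatorname{var}(e)=\operatorname{var}(v)$ by a partition of it, so (X1) is preserved. In the term of $\mathbf a$ in (X2), substitute for the factor $f_e=f_v$ its expansion from Lemma 6.2 and distribute. This gives the disjunction of the terms of all the extensions $\mathbf a\cup\mathbf b$, so (X2) is preserved as well. ∎

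*Proof of Theorem 3.2.* By (X1) for $(\psi_s,F_s)$, each model of $\psi_s$ makes exactly one edge of $\operatorname{in}(x)\cup\operatorname{in}(\neg x)$ true, for every $x\in\mathbf x$. Applying Lemma 4.2 once for each $x$ shows that $\Psi$ is PC.

The same lemma shows that each model $\mathbf a$ of $\psi_s$ extends uniquely to a model of $\Psi$. The literals on $\mathbf x$ in this extension are exactly the literals $f_e$ with $e\in F_s[\mathbf a]$. Consequently

$$\bigvee_{\mathbf a\models\psi_s}\ \bigwedge_{e\in F_s[\mathbf a]}f_e$$

is the function encoded by $\Psi$. By (X2), this function is $f$. ∎

## 7 Conclusion and Further Research

The compilation of smooth PC-BDMCs into PC encodings follows from two operations on PC formulas and a dual rail formula for the leaves. Decomposability and smoothness serve to keep the main variables partitioned among the true edges, which is the hypothesis needed to add the next variable.

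Our encoding differs from that of Kučera and Savický (2021), and we do not claim that it is smaller. For a circuit on $n$ main variables that is already covered by separators, they obtain $O(ns+m)$ variables and $O(ns+t+r)$ clauses. Our bound on the number of variables is linear, but our bound on the number of clauses contains the term $st$. It would be interesting to know how far this term can be reduced by a good choice of the order of the nodes and of the variables $\xi_i$, together with smaller exactly-one encodings.
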